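# WHICH CONTRACTIONS GIVE A UNIFORM RATE TO THE ALTERNATIVE REGULARIZATION METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taiwo, Mewomo and Gibali proposed a strongly convergent scheme for split common fixed point problems with demicontractive mappings, in which a contraction selects the limit. We ask when the error of the best of the first $N$ iterates, measured by the residuals and the variational inequality gap, tends to zero uniformly over all problems with a solution and starting point in a given ball. We work in Hilbert spaces of dimension at least three, with regularization parameters in $(0,\frac12]$ that tend to zero and have a divergent sum. We prove that such a rate exists for every ball if and only if the contraction is radial about its fixed point, that is, if and only if it always selects the solution nearest to that point. For radial contractions the best attainable order is $N^{-1/3}$, and harmonic parameters give the exact order $1/\log N$. For every other contraction, Lipschitzian directed mappings can hold the iterates from a suitable starting point arbitrarily long in a ball containing no approximate solution.

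**Keywords.** Split common fixed point problem; Demicontractive mappings; Viscosity approximation; Rate of convergence.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. For mappings $U:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem (SCFPP) asks for a point of
$$\Omega:=\{x\in H_1:\ x\in Fix(U),\ Ax\in Fix(T)\}.\tag{1.1}$$
The problem goes back to Censor and Segal [1]. It contains the split feasibility problem of Censor and Elfving [2], in which $U$ and $T$ are metric projections.

In 2014, Cui and Wang [3] proved weak convergence, for demicontractive mappings, of the iteration
$$x_{n+1}=U_\lambda\big(x_n-\rho_nA^*(I-T)Ax_n\big),\qquad \rho_n=\frac{(1-\tau)\|(I-T)Ax_n\|^2}{2\|A^*(I-T)Ax_n\|^2}.\tag{1.2}$$
Here $U_\lambda=(1-\lambda)I+\lambda U$, and $\rho_n=0$ when $Ax_n\in Fix(T)$.

Strong convergence is usually obtained by Halpern's anchoring [4], or by Moudafi's viscosity method [5], which replaces the anchor by a contraction $f$. In this way He et al. [6] arrived at
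$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)U_\lambda\big(x_n-\rho_nA^*(I-T)Ax_n\big).\tag{1.3}$$

In 2021, following the alternative regularization of Xu [7] and of Yang and He [8], Taiwo, Mewomo and Gibali [9] moved the contraction inside:
$$x_{n+1}=U_{\lambda_n}\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\rho_nA^*(I-T)Ax_n)\big).\tag{1.4}$$
For contraction constants below $1/\sqrt2$, they proved strong convergence to the point $z\in\Omega$ such that
$$\langle z-f(z),y-z\rangle\ge0,\qquad\forall\,y\in\Omega.\tag{1.5}$$

Their theorem uses nothing about $f$ except its constant, while the only contraction specified in their experiments is $f(x)=x/4$. This suggests the following question.

*For which contractions does (1.4) reach an approximate solution of (1.1) and (1.5) in a number of steps that can be bounded independently of $U$ and $T$?*

For nonexpansive mappings, the known results treat all contractions alike. Suzuki [10] deduced the convergence of viscosity methods from that of Halpern's method, and Kohlenbach and Pinto [11] made this transfer quantitative. Sabach and Shtern [12] obtained an $O(1/n)$ residual for every contraction. For quasi-nonexpansive mappings, convergence also holds for every contraction [13, 14]. Recent rates for the distance to the limit assume an error bound [15, 16], and gap estimates for hierarchical variational inequalities assume a monotone lower level (see, for example, [17]). General demicontractive mappings provide neither.

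We show that the answer depends on the shape of $f$, whatever its constant. Call $f$ *radial* if it maps every line through its fixed point into itself. Let $\dim H_1\ge3$, $0<\alpha_n\le\frac12$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For the worst-case error defined in Section 3, we prove the following.

- If $f$ is radial, the error after $N$ steps has order $N^{-1/3}$ for $\alpha_n\asymp n^{-2/3}$, and no parameter sequence gives a better order. For $\alpha_n\asymp1/n$ its order is exactly $1/\log N$.
- If $f$ is not radial, the worst-case error over a sufficiently large ball does not tend to zero. This remains true if $T=I$, $U$ is directed, and $I-U$ has an arbitrarily small prescribed Lipschitz constant.

Radial contractions are exactly those that make the same selection as Halpern's method. So the additional selections that viscosity offers come at the cost of any uniform rate for (1.4). To our knowledge, neither this characterization nor these rates were known.

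Section 2 collects definitions and lemmas, and Section 3 contains the main theorems. Applications and examples follow in Sections 4 and 5, and Section 6 concludes.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $P_X$ for the metric projection onto a nonempty closed convex set $X$, and $t^+=\max\{t,0\}$. Both $P_X$ and $I-P_X$ are nonexpansive [18]. By Banach's theorem, $I-G$ is a bijection whenever $G$ is a contraction.

**Definition 2.1.** Let $S$ be a self-mapping of a Hilbert space with $Fix(S)\neq\emptyset$.

(i) $S$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if $\langle x-Sx,x-y\rangle\ge\frac{1-\kappa}2\|x-Sx\|^2$ for all $x$ and all $y\in Fix(S)$.

(ii) $S$ is *directed* if $\langle x-Sx,x-y\rangle\ge\|x-Sx\|^2$ for all such $x,y$.

(iii) $I-S$ is *demiclosed at $0$* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in Fix(S)$.

A directed mapping is $\kappa$-demicontractive for every $\kappa\in[0,1)$.

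Throughout, $f:H_1\to H_1$ is a contraction with constant $\nu\in[0,1)$ and fixed point $p$, and $g:=I-f$. The mapping $g$ is $(1+\nu)$-Lipschitzian and $(1-\nu)$-strongly monotone, and it has a Lipschitzian inverse.

**Definition 2.2.** The contraction $f$ is *radial* if $g(x)=\phi(x)(x-p)$ for some real function $\phi$.

In that case $1-\nu\le\phi\le1+\nu$, where we put $\phi(p)=1$.

**Lemma 2.1.** [3] *If $U$ is $\kappa$-demicontractive, $0<\lambda<1-\kappa$ and $y\in Fix(U)$, then*
$$\|U_\lambda x-y\|^2\le\|x-y\|^2-\lambda(1-\kappa-\lambda)\|x-Ux\|^2 .$$

The next lemma restates the step-size estimate of [3].

**Lemma 2.2.** *Let $T$ be $\mu$-demicontractive, $\mu\le\tau<1$ and $Ay\in Fix(T)$. Put $w_n=x_n-\rho_nA^*(I-T)Ax_n$, with $\rho_n$ as in (1.2). Then*
$$\langle x_n-w_n,x_n-y\rangle\ge\|x_n-w_n\|^2,\qquad \|(I-T)Ax_n\|\le\frac{2\|A\|}{1-\tau}\|x_n-w_n\|.$$
*In particular, $\|w_n-y\|\le\|x_n-y\|$.*

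*Proof.* We may assume that $r=(I-T)Ax_n\ne0$. Then $\langle A^*r,x_n-y\rangle\ge\frac{1-\tau}2\|r\|^2>0$, so $\rho_n$ is well defined. Multiplying by $\rho_n$ gives the first inequality. The second follows from $\|x_n-w_n\|=(1-\tau)\|r\|^2/(2\|A^*r\|)$. $\square$

**Lemma 2.3.** *The contraction $f$ is radial if and only if, for every nonempty closed convex set $\Omega\subset H_1$, the solution of (1.5) is $P_\Omega p$.*

*Proof.* If $f$ is radial, dividing (1.5) by $\phi(z)>0$ gives the inequality that characterizes $P_\Omega p$. Conversely, let $x\neq p$ and $\Omega=\{y:\langle x-p,y-x\rangle\ge0\}$. Then $P_\Omega p=x$, and (1.5) with $z=x$ forces $g(x)$ to be a multiple of $x-p$. $\square$

## 3. Main Results

We write (1.4) as
$$\begin{cases}w_n=x_n-\rho_nA^*(I-T)Ax_n,\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)w_n,\\ x_{n+1}=z_n-\lambda_n(z_n-Uz_n),\qquad n\ge1,\end{cases}\tag{3.1}$$
and impose the following conditions.

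(A1) $U$ is $\kappa$-demicontractive, $T$ is $\mu$-demicontractive, and $I-U$ and $I-T$ are demiclosed at $0$.

(A2) $x_1\in B(p,R)$ and $\Omega_R:=\Omega\cap B(p,R)\ne\emptyset$.

(A3) $0<a\le\lambda_n\le b<1-\kappa$, and $\rho_n$ is given by (1.2) with $\mu\le\tau<1$.

(A4) $0<\alpha_n\le\frac12$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The inequality $\tau\ge\mu$ is not stated in [9], but it is needed for the estimate of [3] used there.

There can be no uniform rate for $\|x_n-z\|$, since $U$ may be arbitrarily close to the identity. We therefore measure how far the iterates are from satisfying (1.1) and (1.5). Put
$$\operatorname{gap}(x):=\sup_{y\in\Omega_R}\langle g(x),x-y\rangle,$$
$$\operatorname{err}_n:=\max\big\{\|(I-T)Ax_n\|,\ \|(I-U)z_n\|,\ \|x_n-z_n\|,\ \operatorname{gap}(x_n)\big\}.$$
The residuals are taken where the scheme evaluates $T$ and $U$, because these mappings may be discontinuous. Restricting the gap to a ball is a standard way to allow unbounded sets (cf. [19]). In all our counterexamples $\Omega_R=\Omega$.

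If $x_n\to z$, then $\operatorname{err}_n\to0$. If $z\in B(p,R)$, then strong monotonicity shows that $\operatorname{err}_n=0$ only when $x_n=z$.

Fix $A$, $f$, $\kappa$, $\mu$ and the parameters in (A3) and (A4). The *worst-case error* is
$$\mathcal E_N(R):=\sup\ \min_{1\le n\le N}\operatorname{err}_n ,$$
where the supremum is over all $U$, $T$ and $x_1$ satisfying (A1) and (A2). We say that (3.1) has a *uniform rate* if $\mathcal E_N(R)\to0$ for every $R>0$.

**Lemma 3.1.** *Assume (A1)–(A4) and put $M=6R/(1-\nu)$. For all $y\in\Omega_R$, the numbers $\|x_n-y\|$, $\|z_n-y\|$ and $\|g(x_n)\|$ are at most $M$, and*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\alpha_n\langle g(x_n),x_n-y\rangle+3M^2\alpha_n^2-Q_n,\tag{3.2}$$
*where $Q_n=\frac14\|x_n-w_n\|^2+a(1-\kappa-b)\|z_n-Uz_n\|^2$.*

*Proof.* As in [9], Lemmas 2.1 and 2.2 give
$$\|x_{n+1}-y\|\le\|z_n-y\|\le(1-(1-\nu)\alpha_n)\|x_n-y\|+\alpha_n\|g(y)\|.$$
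Since $\|x_1-y\|\le2R$ and $\|g(y)\|\le2R$, both $\|x_n-y\|$ and $\|z_n-y\|$ are at most $2R/(1-\nu)$. Hence $\|g(x_n)\|\le2\|x_n-p\|\le M$.

Next,
$$z_n=x_n-\alpha_ng(x_n)-(1-\alpha_n)(x_n-w_n).\tag{3.3}$$
Expand $\|z_n-y\|^2$, using Lemma 2.2 and $\|u+v\|^2\le3\|u\|^2+\frac32\|v\|^2$. We obtain
$$\|z_n-y\|^2\le\|x_n-y\|^2-2\alpha_n\langle g(x_n),x_n-y\rangle+3M^2\alpha_n^2-\tfrac12(1-\alpha_n)\|x_n-w_n\|^2 .$$
Now (3.2) follows from $\alpha_n\le\frac12$ and Lemma 2.1. $\square$

### 3.1. Radial contractions

Summing (3.2) produces a good index for each $y$, whereas the gap requires one index that is good for all $y$. For radial $f$ we can take the supremum over $y$ before summing. The resulting potential is similar to those used in dual averaging [20].

**Theorem 3.1.** *Let $f$ be radial and assume (A3) and (A4). There is a constant $C$, depending only on $R,\nu,\kappa,\tau,a,b$ and $\|A\|$, such that*
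$$\mathcal E_N(R)\le C\Big(\max_{m\le n\le N}\sqrt{\alpha_n}+\Big(\sum_{n=m}^N\alpha_n\Big)^{-1}\Big),\qquad 1\le m\le N.$$

*Proof.* Take $p$ as the origin, and put
$$\beta_n=\alpha_n\phi(x_n)\in(0,1),\qquad \ell_n=\inf_{y\in\Omega_R}\langle x_n,y\rangle,$$
$$E_n=\|x_n\|^2-2\ell_n=\sup_{y\in\Omega_R}\big(\|x_n-y\|^2-\|y\|^2\big).$$
Then $|E_n|\le M^2$ and $\operatorname{gap}(x_n)=\phi(x_n)(\|x_n\|^2-\ell_n)$. Subtracting $\|y\|^2$ from (3.2) gives
$$\|x_{n+1}\|^2-2\langle x_{n+1},y\rangle\le(1-2\beta_n)\|x_n\|^2-2(1-\beta_n)\langle x_n,y\rangle+3M^2\alpha_n^2-Q_n .$$
Since $\beta_n<1$, taking the supremum over $y\in\Omega_R$ yields
$$E_{n+1}\le E_n-2\alpha_n\operatorname{gap}(x_n)+3M^2\alpha_n^2-Q_n .$$

Let $\Sigma=\sum_{n=m}^N\alpha_n$. Summation shows that some $n\in\{m,\dots,N\}$ satisfies
$$2\operatorname{gap}(x_n)+\frac{Q_n}{\alpha_n}\le3M^2\alpha_n+\frac{2M^2}{\Sigma}.$$
As $Q_n\ge0$, this gives the required bound on the gap. As $\operatorname{gap}(x_n)\ge-M^2$, it also gives $Q_n\le M^2\alpha_n(4+2/\Sigma)$. Hence
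$$\sqrt{Q_n}\le M\big(3\sqrt{\alpha_n}+1/\Sigma\big).$$
By Lemma 2.2 and (3.3), each of the other three terms of $\operatorname{err}_n$ is at most a constant times $\sqrt{Q_n}+\alpha_n$. $\square$

**Theorem 3.2.** *Let $\dim H_1\ge3$, let $f$ be radial and assume (A3) and (A4). There is $c_0>0$, depending only on $R$, $\nu$ and $a$, such that*
$$\mathcal E_N(R)\ge c_0\max\Big\{N^{-1/3},\ \Big(1+\sum_{n=1}^N\alpha_n\Big)^{-1},\ \min_{n\le N}\sqrt{\alpha_n}\Big\},\qquad N\ge1 .$$

*Proof.* Take $T=I$. By translating and rescaling, we may assume that $p=0$ and $R=1$. Fix orthonormal vectors $u_1,u_2,u_3$. We shall construct $U$ with $Fix(U)=\{u_1\}$. With $r_n=z_n-Uz_n$, the scheme reads
$$z_n=(1-\beta_n)x_n,\qquad x_{n+1}=z_n-\lambda_nr_n,\qquad (1-\nu)\alpha_n\le\beta_n\le(1+\nu)\alpha_n<1.$$
We choose $r_1,\dots,r_N$ first and define $U$ afterwards.

Fix $0<\delta\le10^{-3}$. Divide $\{1,\dots,N\}$ into consecutive blocks of $W=\lfloor10^{-6}\delta^{-2}\rfloor$ indices, the last block possibly being shorter. Call a block *heavy* if the sum of its $\alpha_n$ is at least $5/(1-\nu)$, and *light* otherwise. Let $\Lambda$ be the sum of the $\alpha_n$ over all light blocks. We claim that
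$$(1+2\Lambda)\delta\le a/720\quad\Longrightarrow\quad\mathcal E_N(1)\ge(1-\nu)\delta/2.\tag{3.4}$$

*Step 1: the choice of $r_n$.* Suppose that $\|z_n\|\le\frac12$, and put $\xi_i=\langle z_n,u_i\rangle$. A *turn* with sign $\pm$ is the choice
$$r_n=\mp\delta\big(\xi_2u_1+(1-\xi_1)u_2\big)-10\delta^2u_1 .$$
The vector in parentheses is orthogonal to $z_n-u_1$. Thus
$$\delta/2\le\|r_n\|\le2\delta,\qquad\|r_n\|^2<5\delta^2\le\langle r_n,z_n-u_1\rangle\le15\delta^2.\tag{3.5}$$
Put $\Gamma(x)=\langle x,x-u_1\rangle$ and $V(x)=1-\|x-u_1\|^2$. Then $\operatorname{gap}=\phi\,\Gamma$ and $\|x\|^2=2\Gamma(x)+V(x)$.

Start from $x_1=\delta u_3$ and use the following rules.

- In a heavy block, always turn, with a sign for which $\pm\xi_2\le0$.
- In a light block, turn with sign $+$ if $\Gamma(x_n)\le\delta$, and put $r_n=0$ otherwise.

Steps 2 and 3 show inductively that $\|x_n\|\le\frac12$, so these rules are well defined.

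*Step 2: heavy blocks.* Suppose that a heavy block starts with $\|x_m\|^2\le\frac15$. The choice of sign gives
$$\|x_{n+1}\|^2\le(1-\beta_n)^2\|x_n\|^2+14\delta^2 .$$
Since $14W\delta^2\le1.4\cdot10^{-5}$, the norm stays below $\frac12$. The $\beta_n$ of the block sum to at least $5$. So the squared norm after the block is at most $e^{-10}/5+1.4\cdot10^{-5}<10^{-4}$.

*Step 3: light blocks.* Consider a maximal run of light blocks, starting with $\|x_m\|\le\frac1{100}$. Let $s\le2\Lambda$ be the sum of its $\beta_k$, and put $\pi_n=\prod_{k=m}^{n-1}(1-\beta_k)$. Direct calculation gives
$$\Gamma(z_k)\le(1-\beta_k)\Gamma(x_k),\qquad V(z_k)\le V(x_k)+2\beta_k\Gamma(x_k).$$
By (3.5), a turn increases $\Gamma$ by at most $5\delta$ and $V$ by at most $30\delta^2$. Since $\Gamma(x_m)\le\frac1{50}$, induction gives
$$\Gamma(x_n)\le\max\{6\delta,\pi_n/50\}.$$

Each turn increases the $u_2$-coordinate by at least $a\delta/2$. The passage from $x_k$ to $z_k$ decreases it by at most $\beta_k/2$, and its total increase is at most $1$. So there are at most $(2+s)/(a\delta)$ turns between $m$ and $n$. Using $V(x_m)\le\frac1{50}$ and $\sum\beta_k\pi_k\le1$, we obtain
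$$V(x_n)\le\tfrac1{50}+\tfrac1{25}+12\delta s+30\delta(2+s)/a .$$
Under the hypothesis of (3.4), it follows that
$$\|x_n\|^2\le\tfrac1{10}+72(1+s)\delta/a\le\tfrac15$$
throughout the run and at its end.

*Step 4: the mapping.* Replace each zero $r_n$ by $-\eta u_1$, keep the other $r_n$, and recompute the iterates. By continuity, for small $\eta>0$ every $n\le N$ satisfies $0<\|r_n\|^2<\langle r_n,z_n-u_1\rangle$, and either $\|r_n\|\ge\delta/2$ or $\Gamma(x_n)>\delta$.

The numbers $\langle z_n,u_3\rangle$ are positive and strictly decreasing. So the points $z_n$ differ from one another and from $u_1$. Define $Uz_n=z_n-r_n$ for $n\le N$, and $Ux=u_1$ elsewhere. This mapping is directed and $Fix(U)=\{u_1\}$. A sequence whose residuals tend to zero eventually avoids $z_1,\dots,z_N$, and hence converges to $u_1$. Thus $I-U$ is demiclosed at $0$, and (3.4) is proved.

*Step 5: the choice of $\delta$.* Let $c>0$ be small in terms of $\nu$ and $a$. The hypothesis of (3.4) holds for each of the following choices.

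- For $\delta=cN^{-1/3}$, use $\Lambda\le\frac5{1-\nu}(1+N/W)$ and $W\ge\frac12 10^{-6}\delta^{-2}$.
- For $\delta=c(1+\sum_{n\le N}\alpha_n)^{-1}$, use $\Lambda\le\sum_{n\le N}\alpha_n$.
- For $\delta=c\min_{n\le N}\sqrt{\alpha_n}$, every full block is heavy, so $\Lambda\le\frac5{1-\nu}$.

This completes the proof. $\square$

### 3.2. Contractions that are not radial

Put $v=-g$. We shall find two places at which $v$ pushes in opposite directions along one axis and in the same direction along a second axis. The mapping $U$ will carry the iterate quickly from each place to the other. Between these transfers, $v$ undoes the progress made towards $\Omega$. This is a relaxation oscillation in the sense of van der Pol [21].

**Lemma 3.2.** *Let $\dim H_1\ge3$ and suppose that $f$ is not radial. After a translation and a dilation of $H_1$, there are orthonormal vectors $u_1,u_2,u_3$ and numbers $0<\varrho\le\frac1{10}$ and $0<\gamma\le1\le M_0$ such that $\|v\|\le M_0$ on $B(0,2)$ and*
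$$\pm\langle v(x),u_1\rangle\ge\gamma,\qquad\langle v(x),u_2\rangle\ge\gamma,\qquad\forall\,x\in B(\pm u_3,6\varrho).\tag{3.6}$$

*Proof.* Choose $x_+$ such that $g(x_+)$ and $x_+-p$ are linearly independent, and choose $u$ outside their span. The point $x_-=g^{-1}(tu)$ tends to $p$ as $t\to0$. So for small $t>0$, the vectors $v(x_+)$, $v(x_-)$ and $x_+-x_-$ are linearly independent.

Translate and dilate so that $x_\pm=\pm u_3$ with $\|u_3\|=1$. Let $e_\pm$ be the normalized projections of $v(\pm u_3)$ onto $u_3^\perp$. They are linearly independent unit vectors. Let $u_1$ and $u_2$ be the normalizations of $e_+-e_-$ and $e_++e_-$. Then $u_1\perp u_2$, and
$$\pm\langle v(\pm u_3),u_1\rangle>0,\qquad\langle v(\pm u_3),u_2\rangle>0.$$
The conclusion follows because $v$ is Lipschitzian. $\square$

In these coordinates, put
$$K=\frac{120M_0}{\gamma\varrho},\qquad c=\frac{\gamma}{24KM_0},\qquad q(x)=K\langle x,u_1\rangle-\langle x,u_3\rangle,\qquad x^\perp=x-\langle x,u_1\rangle u_1 .$$
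Then
$$|q(v(x))|\le2KM_0\ \text{ on }B(0,2),\qquad\pm q(v(x))\ge K\gamma/2\ \text{ on }B(\pm u_3,6\varrho).\tag{3.7}$$
Consider the closed convex cone
$$\mathcal C=\{d:\ \langle d,u_1\rangle=0,\ \langle d,u_2\rangle\ge c\|d\|\},$$
and let $\mathcal C'=\mathcal C\cap B(0,3)$. With $\chi(t)=\min\{1,(t-1)^+\}$, define
$$\begin{aligned}
F_0(x)&=\chi(q(x))\,P_{\mathcal C'}(x^\perp+u_3)+\chi(-q(x))\,P_{\mathcal C'}(x^\perp-u_3),\\
\omega(x)&=\min\big\{(\|x-u_3\|-5\varrho)^+,\ (\|x+u_3\|-5\varrho)^+,\ (\varrho^2/12-\|F_0(x)\|)^+\big\},\\
F(x)&=F_0(x)+\omega(x)u_2 .
\end{aligned}$$
The mapping $F$ is Lipschitzian, takes values in $\mathcal C$, and satisfies $\|F\|\le4$. Outside the two balls $B(\pm u_3,6\varrho)$, the minimum defining $\omega$ is its third entry. Hence, outside these balls,
$$\langle F(x),u_2\rangle\ge c\|F_0(x)\|+\omega(x)\ge c\varrho^2/12.\tag{3.8}$$
Finally, let
$$S_\pm=\{x:\ \|x^\perp\mp u_3\|\le\varrho,\ \langle x,u_2\rangle\ge0,\ |q(x)|\le\tfrac12\}.$$

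**Lemma 3.3.** *Let $0<\sigma_0\le\varrho/4$. Choose an integer $J$ with $(1-\sigma_0\varrho/2)^J<\varrho/5$, and put*
$$\bar\alpha=\frac{c\varrho}{10M_0(J+1)}.$$
*Suppose that $y_m\in S_+$ and that*
$$y_{n+1}=y_n-\sigma_nF(y_n)+\alpha_nv(\tilde y_n),\qquad n\ge m,$$
*where $\sigma_0\le\sigma_n\le\varrho/4$, $0<\alpha_n\le\bar\alpha$, $\sum\alpha_n=\infty$ and $\|\tilde y_n-y_n\|\le\varrho$. Then $\|y_n\|\le2$ for all $n\ge m$.*

*Proof.* Replacing $(u_1,u_3)$ by $(-u_1,-u_3)$ preserves (3.6) and $F$, and exchanges $S_+$ with $S_-$. So it suffices to show that the sequence reaches $S_-$ without leaving $B(0,2)$. The choice of $\bar\alpha$ gives
$$4KM_0(J+1)\bar\alpha\le\frac\varrho2,\qquad2M_0J\bar\alpha\le\frac{c\varrho}5,\qquad(2J+2)\bar\alpha\le\frac1{K\gamma}.\tag{3.9}$$
Put $d_n=y_n^\perp+u_3$, $q_n=q(y_n)$, $v_n=v(\tilde y_n)$, $\theta_n=\sigma_n\chi(q_n)$, and
$$\pi_n=\prod_{k=m}^{n-1}(1-\theta_k),\qquad t_n=\sum_{k=m}^{n-1}\alpha_k,\qquad\Psi_n=\langle d_n,u_2\rangle-c\|d_n\|.$$
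We prove by induction that, until $S_-$ is reached,
$$t_n\le\frac{24}{K\gamma}=\frac{\varrho}{5M_0},\qquad y_{k+1}=y_k-\theta_kd_k+\alpha_kv_k\quad(m\le k<n).\tag{3.10}$$

*Consequences of (3.10).* We have $\|d_m-2u_3\|\le\varrho$, $|\langle y_m,u_1\rangle|\le2/K$ and $d_{k+1}=(1-\theta_k)d_k+\alpha_kv_k^\perp$. Proceeding one index at a time, we get
$$\|d_n-\pi_nd_m\|\le\varrho/5,\qquad|\langle y_n,u_1\rangle|\le\varrho,\qquad\|y_n\|\le1+3\varrho,\qquad\|v_n\|\le M_0 .$$
Moreover,
$$\|d_n\|+\sum_{k=m}^{n-1}\theta_k\|d_k\|\le\|d_m\|+M_0t_n\le3.\tag{3.11}$$
The nonincreasing sequence $\{\pi_n\}$ divides the indices into three phases, in which these estimates give the following.

- Phase I, $\pi_n>1-\varrho$: here $y_n\in B(u_3,5\varrho)$ and $\langle d_n,u_3\rangle\ge1$.
- Phase II, $\varrho/5\le\pi_n\le1-\varrho$: here $\langle d_n,u_3\rangle\ge\varrho/6$.
- Phase III, $\pi_n<\varrho/5$: here $\|d_n\|\le\varrho$ and $y_n\in B(-u_3,5\varrho)$.

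Step $n$ has the form required in (3.10) provided that
$$q_n\ge-1;\qquad q_n\le1\ \text{ or }\ \Psi_n\ge0;\qquad q_n\ge1+\varrho/2\ \text{ in Phase II}.\tag{3.12}$$
Indeed, the first two conditions give $F_0(y_n)=\chi(q_n)d_n$. Also $\omega(y_n)=0$, by the position of $y_n$ in Phases I and III, and because $\|F_0(y_n)\|\ge\varrho^2/12$ in Phase II. For such a step,
$$q_{n+1}=q_n+\theta_n\langle d_n,u_3\rangle+\alpha_nq(v_n),\tag{3.13}$$
$$\Psi_{n+1}\ge(1-\theta_n)\Psi_n+\alpha_n\big(\langle v_n,u_2\rangle-cM_0\big).\tag{3.14}$$
The last term of (3.14) is nonnegative in Phases I and III by (3.6). In Phase II it is at least $-2M_0\bar\alpha$. We now verify (3.12) and the bound on $t_n$, phase by phase.

*Phase I.* By (3.7) and (3.13), each step increases $q_n$ by at least $\theta_n+K\gamma\alpha_n/2$. Let $k_0$ be the first index with $q_{k_0}>1$. Before $k_0$ we have $\theta_n=0$, so $\pi_{k_0}=1$ and $\frac12\le2KM_0t_{k_0}$. Therefore
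$$\langle d_{k_0},u_2\rangle\ge\gamma t_{k_0}\ge6c,\qquad\Psi_{k_0}\ge3c .$$
By (3.14), $\Psi_n\ge3c\pi_n$ for the rest of the phase and at its end. Thus (3.12) holds.

The steps of this phase with $q_n<2$ contribute at most $5/(K\gamma)+\bar\alpha$ to $t_n$. Those with $q_n\ge2$ have $\theta_n\ge\sigma_0$, so there are at most $J$ of them. Hence the phase ends. The first index $k_1$ after it satisfies
$$q_{k_1}\ge1+\sum_{k=k_0}^{k_1-1}\theta_k\ge2-\pi_{k_1}\ge1+\varrho .$$

*Phase II.* After at most $J$ steps of this phase we have $\pi_n\ge\varrho/10$. So (3.9), (3.13) and (3.14) give
$$q_n\ge1+\varrho-2KM_0J\bar\alpha\ge1+\varrho/2,\qquad\Psi_n\ge3c\pi_n-2M_0J\bar\alpha>0 .$$
Thus (3.12) holds and $\theta_n\ge\sigma_0\varrho/2$. By the choice of $J$, the phase has at most $J$ steps.

Let $k_2$ be the first index after Phase II. At most $2J+1$ steps separate $k_2$ from the last index of Phase I with $q_n<2$. By (3.9), (3.11) and (3.13), we have $1<q_{k_2}\le6$.

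*Phase III.* By (3.14), $\Psi_n$ stays nonnegative, so (3.12) holds while $q_n>0$. By (3.7), (3.11) and (3.13),
$$q_n\le9-\tfrac12K\gamma\,(t_n-t_{k_2}).$$
Hence there is a first index $m'>k_2$ with $q_{m'}\le0$, and $t_{m'}-t_{k_2}\le18/(K\gamma)+\bar\alpha$.

At each stage, the contributions of the three phases to $t_n$ total at most
$$\frac{23}{K\gamma}+(2J+2)\bar\alpha\le\frac{24}{K\gamma}.$$
This closes the induction. One step changes $q_n$ by at most $3\varrho/4+2KM_0\bar\alpha\le\frac12$, so $|q_{m'}|\le\frac12$. Together with $\|d_{m'}\|\le\varrho$ and $\Psi_{m'}\ge0$, this shows that $y_{m'}\in S_-$. $\square$

**Theorem 3.3.** *Let $\dim H_1\ge3$ and suppose that $f$ is not radial. Let $T=I$ and $L>0$, and assume (A3) and (A4). Then there are a segment $\Omega$, a ball $B$, a point $x_1$, a number $\varepsilon_0>0$ and directed mappings $U^{(1)},U^{(2)},\dots$ such that, for every $N$:*

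(i) *$Fix(U^{(N)})=\Omega$, and $I-U^{(N)}$ is $L$-Lipschitzian and demiclosed at $0$;*

(ii) *every $x\in B$ satisfies*
$$\max\Big\{\|x-U^{(N)}x\|,\ \sup_{y\in\Omega}\langle g(x),x-y\rangle\Big\}\ge\varepsilon_0;$$

(iii) *the iterates $x_1,\dots,x_N$ of (3.1) with $U=U^{(N)}$ lie in $B$.*

*Moreover, there is $\bar\alpha>0$, depending only on $f$, $a$ and $L$, such that one choice of these objects serves for all parameter sequences in (A3) and (A4) with $\sup_n\alpha_n\le\bar\alpha$.*

*Proof.* The assertion is invariant under translations and dilations, so we use the coordinates of Lemma 3.2. Choose $0<\sigma\le\varrho/4$ such that
$$\sigma(\operatorname{Lip}F+6)\le\min\{L,\tfrac12\}.$$
Let $\bar\alpha$ be given by Lemma 3.3 with $\sigma_0=a\sigma$.

*Step 1: a bounded auxiliary orbit.* Consider
$$\hat z_n=\hat x_n+\alpha_nv(\hat x_n),\qquad\hat x_{n+1}=\hat z_n-\lambda_n\sigma F(\hat z_n).\tag{3.15}$$
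Let $m$ be the least index such that $\alpha_n\le\bar\alpha$ for all $n\ge m$. The mappings $\alpha_nv$ and $\lambda_n\sigma F$ are contractions, so every step of (3.15) is a bijection. We can therefore choose $\hat x_1$ such that $\hat x_m=u_3+u_1/K$.

Since $q(\hat x_m)=0$, relations (3.6), (3.7) and (3.9) give $\hat z_m\in S_+$. Also $\|\hat x_{n+1}-\hat z_n\|\le4\sigma\le\varrho$. So Lemma 3.3 applies with $y_n=\hat z_n$, $\tilde y_n=\hat x_{n+1}$ and weights $\alpha_{n+1}$. Consequently, all $\hat x_n$ and $\hat z_n$ lie in some ball $B(0,R_0-1)$. Put $x_1=\hat x_1$ and $B=B(0,R_0)$.

If $\sup_n\alpha_n\le\bar\alpha$, then $m=1$, $x_1=u_3+u_1/K$, and we may take $R_0=4$. The objects constructed below depend on the parameter sequences only through $R_0$, which gives the last assertion of the theorem.

*Step 2: the mappings.* Put
$$D=\frac{R_0+5}c,\qquad D'=\frac{M_0(D+2)+1}\gamma,\qquad\Omega=\{\xi u_1-Du_2:\ |\xi|\le D'\}.$$
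For $\|x\|\le R_0+1$ and $y\in\Omega$, the inclusion $F(x)\in\mathcal C$ gives
$$\langle F(x),x-y\rangle\ge(cD-R_0-1)\|F(x)\|=4\|F(x)\|\ge\|F(x)\|^2.\tag{3.16}$$
Let $\Pi(x)=P_{B(0,1)}(x-P_\Omega x)$. This mapping is nonexpansive, vanishes exactly on $\Omega$, and satisfies $\langle\Pi(x),x-y\rangle\ge\|\Pi(x)\|^2$ for $y\in\Omega$.

For $0\le\eta\le\frac12$, define
$$\psi_\eta(x)=(1-\eta)\min\{1,(R_0+1-\|x\|)^+\},\qquad G_\eta=\psi_\eta F+(1-\psi_\eta)\Pi,$$
and set $U^{(N)}=I-\sigma G_\eta$ with $\eta=2^{-N}$. Then $\operatorname{Lip}G_\eta\le\operatorname{Lip}F+6$, and $G_\eta=0$ on $\Omega$. By (3.16) and convexity of the squared norm,
$$\langle G_\eta(x),x-y\rangle\ge\max\big\{\|G_\eta(x)\|^2,\ \eta\|\Pi(x)\|^2\big\},\qquad x\in H_1,\ y\in\Omega .$$
Hence $Fix(U^{(N)})=\Omega$ and $U^{(N)}$ is directed. If $G_\eta$ tends to zero along a bounded sequence, the same inequality shows that the distance of that sequence from $\Omega$ tends to zero. This gives demiclosedness and proves (i).

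*Step 3: proof of (ii).* If $x\in B(\pm u_3,6\varrho)$, take $y=\pm D'u_1-Du_2$. By (3.6),
$$\langle g(x),x-y\rangle=\langle v(x),y-x\rangle\ge\gamma D'-M_0(D+2)=1 .$$
Any other $x\in B$ satisfies (3.8) and $\langle\Pi(x),u_2\rangle\ge0$. Hence $\langle G_\eta(x),u_2\rangle\ge c\varrho^2/24$. Thus (ii) holds with $\varepsilon_0=\sigma c\varrho^2/24$.

*Step 4: proof of (iii).* Since $G_0=F$ on $B$, the sequence $\{\hat x_n\}$ is generated by (3.1) with $U=I-\sigma G_0$. Each step of that scheme is $\frac32$-Lipschitzian, and $\sigma\|G_\eta-G_0\|\le5\sigma\eta\le\eta$ everywhere. Therefore
$$\|x_{n+1}-\hat x_{n+1}\|\le\tfrac32\|x_n-\hat x_n\|+\eta .$$
It follows that $\|x_n-\hat x_n\|\le2^n\eta\le1$ for $n\le N$, which proves (iii). $\square$

We can now answer the question of Section 1.

**Theorem 3.4.** *Let $\dim H_1\ge3$ and assume (A3) and (A4). For a contraction $f$, the following are equivalent:*

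(a) *the scheme (3.1) has a uniform rate;*

(b) *$f$ is radial;*

(c) *for every nonempty closed convex set $\Omega$, the solution of (1.5) is $P_\Omega p$.*

*Proof.* Lemma 2.3 shows that (b) and (c) are equivalent. If (b) holds, then (a) follows from Theorem 3.1 on letting first $N\to\infty$ and then $m\to\infty$.

Suppose that (b) fails. Apply Theorem 3.3 with any $L\le1$, and choose $R$ such that $\Omega\cup\{x_1\}\subset B(p,R)$. Let $U=U^{(N)}$ and $n\le N$. Then either $\operatorname{gap}(x_n)\ge\varepsilon_0$, or
$$\varepsilon_0\le\|x_n-Ux_n\|\le\|z_n-Uz_n\|+\|x_n-z_n\|\le2\operatorname{err}_n .$$
Hence $\mathcal E_N(R)\ge\varepsilon_0/2$ for every $N$. $\square$

**Remark 3.1.** Three natural modifications do not remove the obstruction.

(i) Averaging does not help, because $B$ contains the convex hull of $x_1,\dots,x_N$.

(ii) Choosing $\alpha_n\in(0,\bar\alpha]$ and $\lambda_n\in[a,b]$ adaptively or at random does not help, because one mapping $U^{(N)}$ serves for all such choices.

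(iii) Placing the contraction outside, as in (1.3), does not help when all $\alpha_n$ are sufficiently small. Apply Lemma 3.3 from $u_3+u_1/K$, with $\tilde y_n=y_n$, $\sigma_n=(1-\alpha_n)\lambda\sigma$ and $\sigma_0=a\sigma/2$. Steps 2–4 above are unchanged.

## 4. Applications

### 4.1. The split feasibility problem

Let $h_i:H_i\to\mathbb R$, $i=1,2$, be convex and $\ell$-Lipschitzian, and let
$$\Omega=\{x:\ h_1(x)\le0,\ h_2(Ax)\le0\}\ne\emptyset.$$
The subgradient projector of $h_i$ fixes $x$ if $h_i(x)\le0$. Otherwise it maps $x$ to $x-h_i(x)\zeta/\|\zeta\|^2$, where $\zeta\in\partial h_i(x)$. It is directed but need not be nonexpansive [18]. Its residual is at least $h_i(x)^+/\ell$, so demiclosedness follows from the weak lower semicontinuity of $h_i$. Let $U$ and $T$ be these two projectors.

**Theorem 4.1.** *Let $f$ be radial, let $\alpha_n=\frac12n^{-2/3}$, and assume (A2) and (A3). There is a constant $C'$, depending only on $\ell$ and the quantities listed in Theorem 3.1, with the following property. For every $N$, some $n\le N$ satisfies*
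$$\max\{h_1(x_n),h_2(Ax_n)\}\le C'N^{-1/3},$$
$$\|x_n-p\|^2+\|x_n-y\|^2\le\|y-p\|^2+C'N^{-1/3},\qquad\forall\,y\in\Omega_R .$$

*Proof.* Apply Theorem 3.1 with $m=\lceil N/2\rceil$. We have $h_1(x_n)\le h_1(z_n)+\ell\|x_n-z_n\|\le2\ell\operatorname{err}_n$ and $h_2(Ax_n)\le\ell\operatorname{err}_n$. Finally,
$$\|x_n-p\|^2+\|x_n-y\|^2-\|y-p\|^2=2\langle x_n-p,x_n-y\rangle\le\frac{2\operatorname{err}_n}{1-\nu}.\qquad\square$$

No constraint qualification or closed range assumption is needed.

### 4.2. Minimization over the solution set

Let $\Phi:H_1\to\mathbb R$ be strongly convex with a Lipschitzian gradient, and let $p$ be its minimizer. For small $\theta>0$, the mapping $f=I-\theta\nabla\Phi$ is a contraction, and (1.5) says that $z$ minimizes $\Phi$ on $\Omega$. When $T=I$ and $\lambda_n$ is constant, $\{z_n\}$ is a hybrid steepest descent sequence in the sense of Yamada and Ogura [22].

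**Theorem 4.2.** *Let $\dim H_1\ge3$ and assume (A3) and (A4). The scheme (3.1) with $f=I-\theta\nabla\Phi$ has a uniform rate if and only if $\Phi(x)$ depends only on $\|x-p\|$.*

*Proof.* The contraction is radial exactly when $\nabla\Phi$ is normal to every sphere centred at $p$. Differentiation along great circles shows that this holds exactly when $\Phi$ is constant on these spheres. Apply Theorem 3.4. $\square$

## 5. Examples

**Example 5.1.** Let $\dim H_1\ge3$ and $f(x)=x/4$, as in the experiments of [9]. This contraction is radial. Theorems 3.1 and 3.2 give the exact orders in Table 1. For the upper bounds, take $m=\lceil N/2\rceil$ in the first three rows and $m=\lceil\sqrt N\rceil$ in the last.

TABLE 1. Worst-case error for a radial contraction.

| Order of $\alpha_n$ | Exact order of $\mathcal E_N(R)$ |
|---|---|
| $n^{-s}$, $0<s<2/3$ | $N^{-s/2}$ |
| $n^{-2/3}$ | $N^{-1/3}$ |
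| $n^{-s}$, $2/3<s<1$ | $N^{-(1-s)}$ |
| $1/n$ | $1/\log N$ |

Thus parameters of the harmonic order used in [9] need $\exp(\Theta(1/\varepsilon))$ steps to guarantee error $\varepsilon$, while $\alpha_n\asymp n^{-2/3}$ needs $\Theta(\varepsilon^{-3})$. The table also applies to nonlinear radial contractions, such as $\frac12P_{B(0,1)}$.

**Example 5.2.** On $\mathbb R^3$, let $f(\xi_1,\xi_2,\xi_3)=(\xi_1/4,\ \xi_2/4,\ \xi_3/5)$. It has the same constant and the same fixed point as $x/4$, so the convergence theorem of [9] applies. However, $f(1,0,1)$ is not a multiple of $(1,0,1)$. By Theorem 3.4, no parameters satisfying (A3) and (A4) give a uniform rate.

**Example 5.3.** The mappings in Theorem 3.3 are $(1+L)$-Lipschitzian, with $L>0$ arbitrary. The classical contraction argument shows that they cannot be taken nonexpansive.

Let $T=I$, let $U$ be nonexpansive, and let $f$ be any contraction. Take $\lambda_n=\lambda$ and $\alpha_n=\alpha$ for $n\le N$. Each step is then the same contraction, with constant $1-(1-\nu)\alpha$. If
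$$N\ge1+\frac{2\log(1/\alpha)}{(1-\nu)\alpha},$$
then Lemma 3.1 gives
$$\|\alpha g(x_N)+\lambda(z_N-Uz_N)\|=\|x_N-x_{N+1}\|\le2M\alpha^2 .$$
Hence $\|z_N-Uz_N\|=O(\alpha)$. Since $\langle z_N-Uz_N,z_N-y\rangle\ge0$, we also have $\langle g(x_N),z_N-y\rangle\le2M^2\alpha$ for all $y\in\Omega_R$. As $\|x_N-z_N\|\le M\alpha$, it follows that $\operatorname{err}_N=O(\alpha)$, uniformly in $U$.

## 6. The Conclusion

In dimension at least three, and under (A1)–(A4), the alternative regularization scheme has a uniform rate for its residuals and gap exactly when the contraction selects nearest points. In that case the best order is $N^{-1/3}$. For any other contraction, Lipschitzian directed mappings can keep a suitable orbit away from all approximate solutions for arbitrarily many steps.

Theorem 3.1 holds in every dimension, but we have not determined whether the characterization holds in the plane. The mappings used in Theorem 3.2 are discontinuous, as the setting of [9] permits. We also leave open whether the order $N^{-1/3}$ improves under a uniform Lipschitz bound.
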